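\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\def\Tr{\operatorname{Tr}}
\def\E{\mathbb E}
\def\<{\langle}\def\>{\rangle}
\def\kk{\rangle\!\rangle}
\def\sH{\mathcal H}\def\sM{\mathcal M}\def\sE{\mathcal E}
\def\qed{$\,\blacksquare$\par}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Optimal Time--Memory Trade-off for Learning to Invert a Unitary Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A machine examines $N$ uses of a Haar-random unitary $U$ in dimension $d$ and
keeps $S$ bits. Later it must apply $U^\dagger$ to an unknown state, with $T$
further calls to $U$. All calls run forward in time and may be controlled. We
prove that any fixed average fidelity between $0$ and $1$ is attainable if and
only if, up to constant factors, $N+T\gtrsim d^2$ and $(S+1)(T+1)\gtrsim d^2$.
Thus $O(d)$ stored bits reduce the cost of each inversion from $\Theta(d^2)$
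calls to $O(d)$. The optimal machine is a time-reversal mirror, and it works
with uncontrolled calls if one qudit is added to the memory. No reusable quantum
memory improves the trade-off. For a classical memory, unlimited $N$, and fixed
$d$ divisible by $T+1$, we also show that infidelity $\epsilon\to0$ costs
$\frac12\big(\frac{d^2}{T+1}-1\big)\log_2\frac1\epsilon+O(1)$ bits. For a quantum
memory used only once we prove a weaker bound, quadratic in $T$.
\end{abstract}
\maketitle

\section{Introduction}

Many quantum algorithms and echo experiments need the inverse of an evolution
that is only available forward in time. How much must one remember about an
evolution in order to undo it?

Bisio, Chiribella, D'Ariano, Facchini, and Perinotti treated inversion as a
problem of quantum learning \cite{bisio}. Their user holds a black box $U$ today,
loses it tomorrow, and must then apply $U^\dagger$ to a new state. They showed
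that, for $U$ drawn uniformly from a group, it is optimal to keep a classical
estimate. For an arbitrary unitary in dimension $d$ this takes a memory of order
$d^2$. At small error $\epsilon$ the optimal program size is
$\frac{d^2-1}{2}\log_2\frac1\epsilon$ to leading order \cite{yrc}, and finite
classical programs attain it \cite{barycentric}.

A user who keeps the box needs no memory, since $O(d^2)$ forward calls invert $U$
exactly \cite{ysm,qura}. This number of calls is necessary \cite{oym}, even for
approximate inversion: $T$ calls give fidelity at most $(T+1)/d^2$ \cite{cyz}.
The exact optimum, $d^2+1$ calls for $d\ge3$, was found recently \cite{grinko}.
So one pays $d^2$ either in memory or in time.

Can the two resources be combined? The known evidence is discouraging. Chen has
proved that exact inversion needs $d^2-1$ calls tomorrow, whatever state is
stored today \cite{chen}. For approximate inversion, a count of the parameters of
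$U$ suggests that $S$ bits and $T$ calls should \emph{add} up to $d^2$.

We show that they \emph{multiply}. Let $U$ be Haar random, let the fidelity be
fixed in $(0,1)$, and allow controlled calls. A machine with $N$ examples and a
classical memory then exists precisely when, up to constant factors,
\begin{equation}\label{law}
N+T\gtrsim d^2\qquad\text{and}\qquad (S+1)(T+1)\gtrsim d^2 .
\end{equation}
For instance, $O(d)$ bits, far too few to describe $U$, permit any number of
inversions at $O(d)$ calls each. The second condition is necessary also for
reusable quantum memories. In this sense the optimality of classical storage
found in Ref.~\cite{bisio} persists along the whole curve. At high accuracy we
find the exact leading coefficient of the classical memory whenever $T+1$ divides
$d$. One case is not settled: for a quantum memory consumed by a single inversion
we only prove $(S+\log d)(T+1)^2\gtrsim d^2$.

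Equation~(\ref{law}) is the counterpart for quantum dynamics of Hellman's
trade-off for inverting a permutation of $d$ objects, $ST\approx d$
\cite{hellman,yao}. Earlier quantum versions of that problem concern classical
functions \cite{nabt,cglq}. Hellman's algorithm copies its input and compares it
with later iterates, which is impossible for an unknown state. We borrow instead
the acoustic time-reversal mirror of Draeger and Fink \cite{fink}, and combine it
with the transducers of Refs.~\cite{by,bjy}. A related reduction of a large
unitary to small transfer matrices appears in recent work on unitary synthesis
\cite{synthesis}.

Section~\ref{sec:frame} fixes the framework. In Sec.~\ref{sec:opt} we prove
Eq.~(\ref{law}), first the bounds and then the construction.
Section~\ref{sec:high} treats high accuracy, Sec.~\ref{sec:single} treats
single-use quantum memories, and Sec.~\ref{sec:concl} concludes.

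\section{Notation and theoretical framework}\label{sec:frame}

Let $\sH=\mathbb C^d$ with $d\ge2$. The unknown $U$ is Haar distributed in
${\rm U}(d)$, and $\E$ is the average over $U$ and any other randomness. We write
$\|\cdot\|_p$ for the Schatten norms and $\|\cdot\|$ for the operator or vector
norm. We set $|A\kk=\sum_{ab}A_{ab}|a\>|b\>$ and $|\Phi\>=|I\kk/\sqrt d$. The
letter $c$ denotes positive universal constants, not always the same.

A \emph{call} is the gate $|0\>\<0|\otimes I+|1\>\<1|\otimes U$. One call
implements any gate of the form $I\oplus(U\otimes I)$. A call is \emph{plain} if
its control is set to $1$. A \emph{board} is a finite-dimensional circuit of
calls and known channels. It can be dilated to a sequence of isometries, and the
Choi operators of boards with given slots form a compact set \cite{combs}.

An $(N,S,T)$ \emph{machine} consists of two boards. The storing board makes at
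most $N$ calls and outputs a state $\rho_U$ of a memory $\sM$ of $S$ qubits. The
retrieving board receives the memory and an input in $\sH$, makes at most $T$
calls, and gives an output in $\sH$. Only what is kept between the two boards
counts towards $S$, and their workspace is free. The memory is \emph{classical}
if it holds a string of $S$ bits.

Let $X_U:\sH\otimes\sM\to\sH\otimes\sE$ be the dilated retrieving board followed
by one more plain call on its output. It contains $T+1$ calls and ideally acts on
$\sH$ as the identity. The average channel fidelity with $U^\dagger$ is
\begin{equation}\label{fid}
F=\E\Tr[M_U\rho_UM_U^\dagger],\qquad M_U=\tfrac1d\Tr_{\sH}X_U:\sM\to\sE .
\end{equation}
It is the probability of passing the following test: send half of $|\Phi\>$
through $X_U$ and project on $|\Phi\>$.

Suppose the retrieving board also returns a state of $\sM$, so that it can be run
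again. Let $F_k$ be the probability of passing $k$ successive tests. We call the
memory \emph{reusable with fidelity $f$} if $F_k\ge f^k$ for $k=1,\dots,S+1$. A
classical memory is reusable with $f=F$. Indeed, given $U$ and the string the
tests are independent, so $F_k\ge F^k$ by convexity. The same holds for a quantum
catalyst that is returned unchanged and uncorrelated.

\section{Optimization of the trade-off}\label{sec:opt}

We first show that both conditions in Eq.~(\ref{law}) are necessary. We then
construct a machine that meets them. It \emph{(i)} lets the input leak out of
$\sH$ through a small subspace, \emph{(ii)} corrects the outgoing signal
frequency by frequency, and \emph{(iii)} feeds the signal back in. Only step
\emph{(ii)} uses the memory.

\subsection{Bounds on the fidelity}

By a \emph{polynomial} we mean one in the entries of $U$, without complex
conjugates. The next lemma extends the bound of Chen, Yu, and Zhang \cite{cyz} to
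memory vectors whose norm depends on $U$. We give a short independent proof.

\begin{lemma}[Polynomial memories]\label{lem:poly}
Let $\varphi(U)$ be a vector of the memory and of any spectator system, whose
entries are polynomials of degree at most $p$. Then
\begin{equation}
\E\|M_U\varphi(U)\|^2\le\frac{p+T+1}{d^2}\;\E\|\varphi(U)\|^2 .
\end{equation}
\end{lemma}

\emph{Proof.} Give vector-valued polynomials the inner product
$\<\Psi|\Psi'\>=\E\,\<\Psi(U)|\Psi'(U)\>$. Homogeneous polynomials of different
degrees are orthogonal. Define
$\partial_{ab}\Psi(U)=\frac{\rm d}{{\rm d}t}\Psi(e^{t|a\>\<b|}U)|_{t=0}$. These
operators preserve the degree, and $\sum_a\partial_{aa}$ is the degree operator.
Invariance of the Haar measure gives $\partial_{ab}^\dagger=\partial_{ba}$. Let
$R$ be the half of $|\Phi\>$ kept by the tester, and consider the self-adjoint
operator
\begin{equation}
\Gamma=d+\sum_{a,b}|a\>\<b|_R\otimes\partial_{ab}.
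\end{equation}
A homogeneous polynomial of degree $k$ is a combination of entries of
$U^{\otimes k}$. On its coefficients, $\Gamma-d$ acts as the sum of the swaps of
$R$ with each of the $k$ row indices. This is a Jucys--Murphy element. Its
eigenvalues are contents (column minus row) of boxes of Young diagrams \cite{ov},
which here have at most $d$ rows. Hence $\Gamma\ge1$.

Let $Q$ be a $d$-dimensional register, $\Pi=|\Phi\>\<\Phi|_{QR}$, and
$\Gamma'=\Gamma-d\,\Pi$. The Leibniz rule gives
\begin{equation}\label{leibniz}
\Gamma'\,U_Q=U_Q\,\Gamma,\qquad \Gamma'\det(U)=\det(U)\,(\Gamma'+1).
\end{equation}
If $\Psi$ is a polynomial, so is $\Xi=\det(U)U_Q^{-1}\Psi$, and
Eq.~(\ref{leibniz}) yields
$\<\Psi|\Gamma'+1|\Psi\>=\<\Xi|\Gamma|\Xi\>\ge\<\Psi|\Psi\>$. Therefore
$0\le\Gamma'\le\Gamma$.

Fix $\eta>0$ and follow $v(\Psi)=\<\Psi|(\Gamma+\eta)^{-1}|\Psi\>$ through the
test. The initial vector is $\Psi_0=\Phi\otimes\varphi$. From
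$d\,\Pi\le\Gamma+\eta$ we get $\Pi(\Gamma+\eta)^{-1}\Pi\le1/d$, so
$v(\Psi_0)\le\<\varphi|\varphi\>/d$. Known isometries do not act on $R$ and leave
$v$ unchanged. A plain call cannot increase $v$, because
\begin{equation}\label{mono}
v(U_Q\Psi)\le\<U_Q\Psi|(\Gamma'+\eta)^{-1}|U_Q\Psi\>=v(\Psi).
\end{equation}
For a controlled call, treat the two values of the control separately.

The final vector is $\Psi_1=U_Q\Psi$, of degree at most $n=p+T+1$, with
$v(\Psi)\le v(\Psi_0)$. Since
$\Pi\,\Gamma'\,\Pi=\frac1d\Pi\sum_a\partial_{aa}$, the Cauchy--Schwarz inequality
and the equality in Eq.~(\ref{mono}) give
\begin{equation}
\<\Psi_1|\Pi|\Psi_1\>^2\le\<\Pi\Psi_1|\Gamma'+\eta|\Pi\Psi_1\>\;v(\Psi)
\le\Big(\frac nd+\eta\Big)\<\Psi_1|\Pi|\Psi_1\>\frac{\<\varphi|\varphi\>}{d}.
\end{equation}
Now use $\<\Psi_1|\Pi|\Psi_1\>=\E\|M_U\varphi\|^2$ and let $\eta\to0$. \qed

To account for the size of the memory we test the machine many times, as in the
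multi-instance method for function inversion \cite{cglq}.

\begin{theorem}[Time--memory bound]\label{th:bound}
Every $(N,S,T)$ machine has $F\le(N+T+1)/d^2$. If its memory is reusable with
fidelity $f$, and in particular if it is classical and $f=F$, then
\begin{equation}
f\le\frac{(S+1)(T+1)}{d^2}.
\end{equation}
\end{theorem}

\emph{Proof.} The dilated storing board outputs a unit vector of degree at most
$N$, so the first claim follows from Lemma~\ref{lem:poly}. For the second, use
$\rho_U\le\sum_i|i\>\<i|$, where the sum runs over a basis of $\sM$. Start from
the constant vector $|i\>$. The unnormalized vector left by $j-1$ successful
tests has degree at most $(j-1)(T+1)$. By Lemma~\ref{lem:poly}, test $j$
multiplies its mean squared norm by at most $j(T+1)/d^2$. Thus
\begin{equation}
F_k\le2^S\,k!\,\Big(\frac{T+1}{d^2}\Big)^k .
\end{equation}
Take $k=S+1$ and use $2^{k-1}k!\le k^k$. \qed

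\subsection{Retrieval through a time-reversal mirror}

We regard $\sH$ as a cavity with $m\le d$ ports, given by a fixed isometry
$J:\mathbb C^m\to\sH$. Let $P=JJ^\dagger$ and $B=U(I-P)$. Almost surely no
eigenvector of $U$ is annihilated by $P$, so $B$ has spectral radius less than
one. For $|z|=1$ define
\begin{equation}
\Theta(z)=\sum_{t\ge1}\Theta_tz^t,\quad\Theta_t=J^\dagger B^{t-1}UJ,\qquad
Y(z)=[I-z(I-P)U]^{-1}J-J,\qquad \tau(z)=I+Y^\dagger Y .
\end{equation}
These are the scattering matrix, the stationary field inside the cavity, and the
time delay. Expanding the geometric series shows that
\begin{equation}\label{steady}
zU(J+Y)=J\Theta+Y,\qquad PY=0 .
\end{equation}
Comparing the Gram matrices of the two sides shows that $\Theta(z)$ is unitary.
Differentiating with respect to $\theta$, where $z=e^{i\theta}$, and multiplying
by $(J\Theta+Y)^\dagger$ gives
\begin{equation}\label{deriv}
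{\rm d}\Theta/{\rm d}\theta=i\,\Theta\,\tau .
\end{equation}

The next lemma says that the cavity empties in about $d/m$ steps. The law of
$\tau$ is a version of a known result on chaotic scattering \cite{bfb}, which we
derive in the form needed here.

\begin{lemma}[Escape from the cavity]\label{lem:escape}
For every fixed $z$ on the unit circle and every $L\ge1$,
\begin{equation}
\E\Tr\tau(z)=d,\qquad \frac1d\,\E\|B^L\|_2^2\le c\,\sqrt{\frac d{mL}} .
\end{equation}
\end{lemma}

\emph{Proof.} The case $m=d$ is trivial. Since $zU$ is Haar distributed, the law
of $Y(z)$ is that of $Y(1)$. Write $(I-U)^{-1}=(I+iH)/2$. The matrix $H$ is
Hermitian, with density proportional to $|\det(I+iH)|^{-2d}$ \cite{hua}. Split it
into blocks, with index $1$ for the ports. Equation~(\ref{steady}) reads
$J+Y=\frac12(I+iH)J(I-\Theta)$, whence $Y=iH_{21}(I+iH_{11})^{-1}$. The Schur
complement formula gives
\begin{equation}
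\det(I+iH)=\det(I+iH_{11})\,\det[A+i(H_{22}+H')],\qquad A=I+YY^\dagger,
\end{equation}
where $H'$ is Hermitian and does not involve $H_{22}$. Integrate over $H_{22}$
with the substitution $H_{22}+H'=A^{1/2}H''A^{1/2}$, whose Jacobian is
$(\det A)^{d-m}$. The Jacobian of $H_{21}\mapsto Y$ depends only on $H_{11}$.
Hence $Y$ has density proportional to $\det(I+Y^\dagger Y)^{-(d+m)}$.

This is the law of $G\Sigma^{-1/2}$, as one sees by integrating over $\Sigma$.
Here $G$ is a $(d-m)\times m$ standard complex Gaussian matrix, and $\Sigma$ is
an independent $m\times m$ Wishart matrix with density proportional to
$(\det\Sigma)^me^{-\Tr\Sigma}$. We have $\E\Tr\Sigma^{-1}=1$ and, for $m\ge2$,
$\E\Tr\Sigma^{-2}=2m/(m^2-1)$ \cite{tv}. The first identity gives
$\E\Tr\tau=m+(d-m)=d$. Moreover $\E\Tr\Sigma^{-3/2}\le2/\sqrt m$, by
Cauchy--Schwarz for $m\ge2$ and because it equals $\sqrt\pi$ for $m=1$. With the
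standard bound $\E\|G\|^3\le c\,d^{3/2}$ we obtain
\begin{equation}\label{moment}
\E\Tr\tau^{3/2}\le c\,d^{3/2}m^{-1/2}.
\end{equation}

Let $\mu=\int\Tr\tau(e^{i\theta})^{3/2}\,{\rm d}\theta/2\pi$. A difference
$\Delta$ of two unitaries obeys $\|\Delta\|_2^2\le\sqrt2\|\Delta\|_{3/2}^{3/2}$.
Parseval's identity, Eq.~(\ref{deriv}), and H\"older's inequality then give, for
$h>0$,
\begin{equation}
\sum_n|e^{inh}-1|^2\|\Theta_n\|_2^2
=\int\|\Theta(e^{i(\theta+h)})-\Theta(e^{i\theta})\|_2^2\,\frac{{\rm d}\theta}{2\pi}
\le\sqrt2\,h^{3/2}\mu .
\end{equation}
For $n>t$ the mean of $|e^{inh}-1|^2$ over $h\in[0,2/t]$ is at least $1$. Hence
$\sum_{n>t}\|\Theta_n\|_2^2\le4\mu\,t^{-3/2}$. Finally,
$\|B^t\|_2^2-\|B^{t+1}\|_2^2=\|PB^t\|_2^2$ and
$\|PB^t\|_2^2-\|PB^{t+1}\|_2^2=\|\Theta_{t+1}\|_2^2$. Telescoping gives
\begin{equation}
\|B^L\|_2^2=\sum_{t\ge L}\sum_{n>t}\|\Theta_n\|_2^2\le12\,\mu\,L^{-1/2},
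\end{equation}
and Eq.~(\ref{moment}) completes the proof. \qed

We now attach a \emph{tape} of $L$ cells and work in the direct sum
$\sH\oplus(\mathbb C^L\otimes\mathbb C^m)$. A \emph{sweep} consists of the steps
$t=0,\dots,L-1$. Step $t$ exchanges the ports with cell $t$ and then applies $U$
to $\sH$, at the cost of one call. The block of the sweep from $\sH$ to $\sH$ is
$B^L$. The blocks from $\sH$ to the tape and from the tape to $\sH$ are
\begin{equation}
A_{\rm out}=\sum_t|t\>\otimes J^\dagger B^t,\qquad
A_{\rm in}=\sum_t\<t|\otimes B^{L-1-t}UJ .
\end{equation}
Let $z_j=e^{2\pi ij/L}$ and $|\hat\jmath\>=L^{-1/2}\sum_tz_j^{-t}|t\>$. A
\emph{filter} is a board acting on the tape with a Kraus operator of the form
$D=\sum_j|\hat\jmath\>\<\hat\jmath|\otimes D_j$. It may depend on the stored
string.

The \emph{mirror} is the following retrieving board. It places the input in
$\sH$, performs a sweep, and checks that the state is on the tape. It then
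applies the filter and performs a second sweep, omitting the last call. Finally
it checks that the state is in $\sH$ and outputs it. If a check fails, the output
is arbitrary. Apart from the filter, the mirror makes $2L-1$ calls.

\begin{lemma}[Fidelity of the mirror]\label{lem:mirror}
\begin{equation}\label{mirror}
\sqrt F\ge1-c\sqrt{\frac d{mL}}
-\Big(\frac1d\sum_{j=0}^{L-1}\E\|D_j-\Theta(z_j)^\dagger\|_2^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\emph{Proof.} One Kraus operator of the mirror is
$U^\dagger A_{\rm in}DA_{\rm out}$. Hence
$\sqrt F\ge\frac1d{\rm Re}\,\E\Tr[DK]$, where $K=A_{\rm out}A_{\rm in}$. The
blocks of $K$ are $K_{ts}=\Theta_{L+t-s}$, and $\|K\|_2\le\sqrt d$.

Let $\hat\Theta=\sum_j|\hat\jmath\>\<\hat\jmath|\otimes\Theta(z_j)$. By
Cauchy--Schwarz, replacing $D$ with $\hat\Theta^\dagger$ costs at most the last
term of Eq.~(\ref{mirror}). The block $\hat\Theta_{ts}$ is the sum of the
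$\Theta_n$ with $n\equiv t-s$ modulo $L$, so
\begin{equation}
\Tr[\hat\Theta^\dagger K]=\sum_{t,s}\;\sum_{n\equiv t-s}
\Tr[\Theta_n^\dagger\Theta_{L+t-s}].
\end{equation}
The map $U\mapsto e^{i\alpha}U$ preserves the Haar measure and multiplies
$\Theta_n$ by $e^{in\alpha}$. Averaging over $\alpha$ leaves only $n=L+t-s$, so
$\E\Tr[\hat\Theta^\dagger K]=\E\|K\|_2^2$. Since the sweep is unitary,
\begin{equation}
\|K\|_2^2=\Tr[(I-B^{L\dagger}B^L)(I-B^LB^{L\dagger})]\ge d-2\|B^L\|_2^2 .
\end{equation}
The claim follows from Lemma~\ref{lem:escape}. \qed

Inverting $U$ has thus been reduced to inverting about $d/m$ unitaries of size
$m$. Together they have about $md$ parameters, rather than $d^2$.

\subsection{Storage and the optimal machine}

We need to apply $\Theta(z)$ many times without accumulating errors.
Equation~(\ref{steady}) says that $zU$ is a transducer for $\Theta(z)$, so we can
use the method of Belovs, Jeffery, and Yolcu \cite{by,bjy}. We include the proof
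for our case.

\begin{lemma}[Simulation of scattering gates]\label{lem:sim}
Consider a circuit of known unitaries and $q$ gates
$I\oplus(\Theta(\zeta_i)\otimes I)$, with known $|\zeta_i|=1$. Let $\phi_i$ be
the unit vector entering the $i$-th such gate, and set
$w=\sum_i\<\phi_i|I\oplus(\tau(\zeta_i)\otimes I)|\phi_i\>$. For every $T'\ge1$
there is a unitary circuit with $T'$ calls whose output is within $2\sqrt{w/T'}$,
in norm, of the ideal output with all ancillas reset. Its other gates do not
depend on $U$ or on the input.
\end{lemma}

\emph{Proof.} Embed $\mathbb C^m$ in $\sH$ through $J$. By Eq.~(\ref{steady})
there is a vector $y_i$ in the added subspace such that
$I\oplus(\zeta_iU\otimes I)$ maps $\phi_i+y_i$ to $\phi_i'+y_i$, where $\phi_i'$
is the output of gate $i$. Moreover $\sum_i\|\phi_i+y_i\|^2=w$.

Add a counter $i\in\{1,\dots,q\}$ and define a unitary $Z$ with one call. It
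first applies $I\oplus(\zeta_iU\otimes I)$. Then, on the original subspace only,
it applies the known unitary following gate $i$ and advances the counter
cyclically. Thus
\begin{equation}
Z(|1\>\phi_1+x)=|1\>\phi_{\rm out}+x,\qquad
x=\sum_{i\ge2}|i\>\phi_i+\sum_i|i\>y_i,\qquad\|x\|^2\le w .
\end{equation}
Call \emph{public} the original subspace with counter $1$, and \emph{private} its
complement, which contains $x$. Take the direct sum of $T'$ public spaces and one
private space, and spread $\phi_1$ uniformly over the public ones. Apply $Z$ to
each public space in turn, together with the private one, and then undo the
spreading. If the private space initially held $x/\sqrt{T'}$, the result would be
exact and that vector would be returned. Omitting it from both the initial and
the final vector costs at most $2\|x\|/\sqrt{T'}$. \qed

\begin{lemma}[Storage of scattering data]\label{lem:store}
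Let $V=\Theta(\zeta_g)\cdots\Theta(\zeta_1)$ with known $|\zeta_i|=1$, and let
$0<\delta<1$. With $O(gmd/\delta^6)$ calls one can produce $O(m^2\log(2/\delta))$
bits that specify a unitary $\hat V$ with $\E\|\hat V-V\|_2^2\le\delta^2m$.
\end{lemma}

\emph{Proof.} Consider the state $\gamma_V=(1\oplus|V\kk/\sqrt m)/\sqrt2$ in
dimension $m^2+1$. From
$\<\gamma_{V'}|\gamma_V\>=\frac12(1+\frac1m\Tr V'^\dagger V)$, the trace distance
$\Delta$ satisfies
\begin{equation}
\frac{\|V-V'\|_2^2}{4m}\le\Delta(\gamma_V,\gamma_{V'})^2\le\frac{\|V-V'\|_2^2}{2m}.
\end{equation}
Let $\eta=\delta/7$ and $r=\lceil m^2/\eta^2\rceil$. Covariant estimation from
$r$ copies of a pure state in dimension $m^2+1$ has mean fidelity
$(r+1)/(r+m^2+1)$ \cite{bm}. It therefore gives an estimate $\hat\gamma$ with
$\E\,\Delta(\hat\gamma,\gamma_V)^2\le\eta^2$.

By a volume argument, ${\rm U}(m)$ has a net of radius $\eta\sqrt m$ in
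$\|\cdot\|_2$ with at most $(3/\eta)^{2m^2}$ points. Store the point $\hat V$ for
which $\gamma_{\hat V}$ is closest to $\hat\gamma$. Then
$\Delta(\gamma_{\hat V},\gamma_V)\le2\Delta(\hat\gamma,\gamma_V)+\eta$, and so
$\E\|\hat V-V\|_2^2\le36\eta^2m$.

The $r$ copies are prepared with $rg$ scattering gates, each contributing
$\frac12+\frac1{2m}\Tr\tau$ to $w$. By Lemma~\ref{lem:escape}, $\E w\le rgd/m$.
Apply Lemma~\ref{lem:sim} to the whole preparation, with
$T'=\lceil rgd/(m\eta^4)\rceil$. The mean error in norm is at most $2\eta^2$.
Since $\|\hat V-V\|_2^2\le4m$, this adds at most $8\eta^2m$, and
$44\eta^2\le\delta^2$. \qed

\begin{theorem}[Optimal machine]\label{th:machine}
For every $0<\epsilon<1$ there is a constant $C_\epsilon$, independent of $d$,
with the following property. If $N+T\ge C_\epsilon d^2$ and
$(S+1)(T+1)\ge C_\epsilon d^2$, then there is an $(N,S,T)$ machine with
controlled calls, classical memory, and $F\ge1-\epsilon$.
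\end{theorem}

\emph{Proof.} Implied constants depend only on $\epsilon$. Choose an integer
$\kappa\ge1$ with $c/\sqrt\kappa\le\epsilon/4$, where $c$ is the constant in
Eq.~(\ref{mirror}), and set $\delta=\epsilon/(8\sqrt{2\kappa})$.
Lemma~\ref{lem:mirror} gives $\sqrt F\ge1-\epsilon/2$ whenever
\begin{equation}\label{goal}
\kappa d\le mL\le2\kappa d,\qquad
\E\|D_j-\Theta(z_j)^\dagger\|_2^2\le4\delta^2m\quad\text{for all }j .
\end{equation}
For each integer $1\le n\le d^2$ we meet these conditions with
\begin{equation}\label{costs}
N=O(d^2),\qquad S=O(d^2/n),\qquad T=O(n).
\end{equation}

\emph{The case $n\le d$.} Take $m=\lceil d/n\rceil$ and $L=\kappa n$. Store an
estimate $\hat V_j$ of each $\Theta(z_j)$ by Lemma~\ref{lem:store}, and use
$D_j=\hat V_j^\dagger$. Then Eq.~(\ref{goal}) holds, with $N=O(Lmd)$,
$S=O(Lm^2)$, and $T=2L-1$.

\emph{The case $n>d$.} Take $m=1$, so that each $\Theta(z_j)$ is a phase. Let
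$g=\lceil n/d\rceil\le d$ and $L=g\lceil\kappa d/g\rceil$, and divide the
frequencies into groups of size $g$. For each group store only an estimate
$\hat V$ of the product $V$ of its phases. By Lemma~\ref{lem:store} this takes
$S=O(L/g)$ bits and $N=O(Ld)$ calls. For $j$ in a given group,
\begin{equation}\label{complete}
\Theta(z_j)^*=V^*\prod_{j'\ne j}\Theta(z_{j'}),
\end{equation}
where the product runs over the rest of the group. This is the determinant
completion used in Refs.~\cite{msm,lai}. The product requires only forward
scattering gates, with $\E w\le gd$.

Conditionally on $|\hat\jmath\>$, simulate this product by Lemma~\ref{lem:sim}
with $T'=\lceil4gd/\delta^2\rceil$. All values of $j$ share the same $T'$ calls.
The amplitude $a_j$ for the ancillas to be reset differs from the product by at
most $\delta$ in root mean square. Hence $D_j=\hat V^*a_j$ satisfies
Eq.~(\ref{goal}), and $T=2L-1+T'=O(n)$.

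\emph{All remaining values.} Lemma~\ref{lem:store} with $J=I$ and
$V=\Theta(1)=U$ gives an estimation machine. It applies $\hat V^\dagger$ and has
$T=0$, $N,S=O(d^2)$, and $\sqrt F\ge1-\delta^2/2$. Let the integer $a$ bound the
implied constants here and in Eq.~(\ref{costs}), and put $C_\epsilon=2a(a+1)$.

If $T\ge ad^2$, run the whole estimation machine during retrieval. Otherwise the
hypothesis gives $N\ge ad^2$. If moreover $T<a$, then $S\ge ad^2$ and the
estimation machine fits. In the remaining case let $n=\lfloor T/a\rfloor$. Then
$1\le n\le d^2$ and $T+1\le2an$. Therefore $S\ge(a+1)d^2/n-1\ge ad^2/n$, and the
machine of Eq.~(\ref{costs}) fits. \qed

Theorems~\ref{th:bound} and \ref{th:machine} together prove Eq.~(\ref{law}).

\medskip
{\bf Remark (plain calls).} Controls can be removed by adding one qudit to the
memory. Prepare it maximally mixed, that is, in a random eigenvector of $U$ with
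eigenvalue $e^{i\theta}$, and keep it through both boards. Use controlled swaps
to apply $U$ to this qudit whenever the control is $0$. Up to a global phase,
this is a controlled call to $U'=e^{-i\theta}U$. Now run the machine on $WU'$,
applying $W$ to the input first. For Haar-random $W$ the product $WU'$ is Haar
distributed, so some fixed $W$ gives $F\ge1-\epsilon$. The eigenvector is
unchanged, so the memory is reusable.

\medskip
{\bf Remark (worst case).} Run the machine on $W_1UW_2$, with independent
Haar-random $W_1,W_2$, and apply $W_1$ before and $W_2$ after retrieval. For every
$U$, the average channel is $U^\dagger$ followed by a depolarizing channel of
fidelity $F$. Half its diamond distance from $U^\dagger$ is $1-F$. For fixed
$\epsilon$ our machines make $O(d^2)$ calls, so their channels are
$O(d^2)$-Lipschitz in $U$. Apply Hoeffding's inequality to the entries of the
Choi operator, on a net of $e^{O(d^2\log d)}$ unitaries. It shows that a fixed
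list of ${\rm poly}(d)$ pairs $(W_1,W_2)$ reproduces the average within
$\epsilon$ for all $U$. Storing the index of a random pair costs $O(\log d)$ more
bits and gives error at most $2\epsilon$ for every $U$ and every input.

\section{Optimal memory at high accuracy}\label{sec:high}

Let $S_T(\epsilon)$ be the least classical memory with which $T$ calls achieve
$F\ge1-\epsilon$, for unrestricted $N$. Let $f_s(U)$ be the fidelity of the
retrieving board on string $s$. Then $F\le\E\max_sf_s(U)$. This value is
approached as $N\to\infty$, by estimating $U$ and storing the best string for the
estimate.

The upper bound below uses a second, simpler machine. It stores a gate $V$ for
which $(VU)^{T+1}$ is nearly a multiple of the identity. Steering the spectrum
towards roots of unity is also used, without a memory, in Ref.~\cite{forward}.

\begin{theorem}[Memory at high accuracy]\label{th:high}
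Let $n=T+1$ and $0<\epsilon<1$. There is a constant $b_{d,T}$ such that
\begin{equation}\label{highlow}
S_T(\epsilon)\ge\frac12\Big(\Big\lceil\frac{d^2}n\Big\rceil-1\Big)
\log_2\frac1\epsilon-b_{d,T}.
\end{equation}
If $n\le d$, put $d_j=\lceil(d-j)/n\rceil$ and
$\nu=\sum_{j=0}^{n-1}d_j^2-1\le2d^2/n$. Then
\begin{equation}\label{highup}
S_T(\epsilon)\le\frac\nu2\log_2\frac c\epsilon ,
\end{equation}
with a retrieving board that uses plain calls and no ancilla. If $n$ divides $d$,
then $\nu=d^2/n-1$ and the two leading coefficients coincide.
\end{theorem}

\emph{Proof.} For Eq.~(\ref{highup}) we use two known facts. First, if $W$ is
Haar distributed in ${\rm U}(d)$, the spectrum of $W^n$ has the law of the union
of the spectra of independent Haar unitaries of sizes $d_0,\dots,d_{n-1}$
\cite{rains}. Second, an operator-norm ball of radius $\delta\le1$ in
${\rm U}(k)$ has measure at least $(\delta/c)^{k^2}$ \cite{szarek}.

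Hence $\|W^n-e^{i\alpha}I\|\le\delta$ has probability at least
$(\delta/c)^{\nu+1}$ for each $\alpha$. These events are disjoint for
$\lfloor1/\delta\rfloor$ equally spaced values of $\alpha$, and each implies
$1-|\Tr W^n|^2/d^2\le\delta^2$. Since $\nu\ge1$, there is a universal $c_1$ with
\begin{equation}
\Pr\big[1-|\Tr W^n|^2/d^2\le x\big]\ge(x/c_1)^{\nu/2},\qquad0<x\le1 .
\end{equation}
Choose $2^S$ independent Haar unitaries $V_s$, and on string $s$ apply
$(V_sU)^{n-1}V_s$. Then $f_s(U)=|\Tr(V_sU)^n|^2/d^2$, and the products $V_sU$ are
independent and Haar distributed. Therefore
\begin{equation}
1-\E\max_sf_s\le\int_0^\infty\exp\big[-2^S(x/c_1)^{\nu/2}\big]\,{\rm d}x
\le2c_1\,2^{-2S/\nu}.
\end{equation}
Some fixed list does at least as well. Making the right-hand side at most
$\epsilon/2$ gives Eq.~(\ref{highup}).

For Eq.~(\ref{highlow}) let $k=\lceil d^2/n\rceil-1$ and assume $k\ge1$. We
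extend the differential method of Refs.~\cite{oym,chen} to a bound on a rank. Let
$f(U)=\|M_U\|^2$ be the fidelity of a board with $T$ calls and no memory, and
suppose $f(U_0)=1$. Then $X_{U_0}=I\otimes|\chi\>$ for a unit vector $\chi$. For
$U=e^{iH}U_0$,
\begin{equation}
X_{U_0}^\dagger X_U=I+i\Lambda(H)+O(\|H\|^2),\qquad
\Lambda(H)=H+\sum_{t=1}^TW_t^\dagger\big(|1\>\<1|\otimes H\otimes I\big)W_t ,
\end{equation}
where $W_t$ is the board at $U_0$, up to and including call $t$.

The map $\Lambda$ is completely positive and $\Lambda(I)\le nI$, so its
eigenvalues have modulus at most $n$. A completely positive map with Kraus
operators $K_i$ has trace $\sum_i|\Tr K_i|^2\ge0$ as a linear map. The identity
map has trace $d^2$. Thus $\Lambda$ has trace at least $d^2$, and its rank is at
least $d^2/n$. Now $1-f(U)=\frac1d\|X_U-I\otimes M_U\|_2^2$ is at least $\frac1d$
times the squared norm of the traceless part of $X_{U_0}^\dagger X_U$. So the
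Hessian of $1-f$ at $U_0$ has at least $k$ positive eigenvalues.

The functions $f$ form a compact subset of a finite-dimensional space of smooth
functions, because they depend linearly on the Choi operator of the board. Take a
pair $(f_0,U_0)$ with $f_0(U_0)=1$. Choose a small coordinate box around $U_0$ in
which $1-f_0$ is uniformly convex in the first $k$ coordinates. The same then
holds for all $f$ near $f_0$. As $1-f\ge0$, the set $\{1-f\le\epsilon\}$ has
diameter $O(\sqrt\epsilon)$ on each $k$-dimensional slice of the box. Its measure
within the box is therefore $O(\epsilon^{k/2})$.

Finitely many such neighborhoods cover all pairs with $f(U)=1$, and outside them
$1-f$ is bounded away from zero. Hence
$\Pr[f\ge1-\epsilon]\le b\,\epsilon^{k/2}$ for all $f$ and $\epsilon$, with $b$
depending only on $d$ and $T$. If $F\ge1-\epsilon$, Markov's inequality gives
$\frac12\le\Pr[\max_sf_s\ge1-2\epsilon]\le2^Sb\,(2\epsilon)^{k/2}$. This is
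Eq.~(\ref{highlow}). \qed

For $T=0$ we recover the coefficient $(d^2-1)/2$ of optimal programming
\cite{yrc,barycentric}. In even dimension, a single forward call lowers it by
more than half. The coefficient in Eq.~(\ref{highlow}) first vanishes at
$T=d^2-1$, the threshold for exact inversion with a stored state
\cite{chen,grinko}.

\section{Single-use quantum memories}\label{sec:single}

The product bound of Theorem~\ref{th:bound} does not cover a quantum memory that
is destroyed by one retrieval. For such a memory we have the following weaker
bound.

\begin{theorem}[Arbitrary quantum memory]\label{th:single}
Every $(N,S,T)$ machine satisfies $(S+\log_2d)(T+1)^2\ge c\,F^6d^2$.
\end{theorem}

\emph{Proof.} Let $n=T+1$, and let $P$ be a uniformly random projector of rank
$m$, independent of $U$. Put $U_\zeta=(I-P+\zeta P)U$ and
$M^P_U=\frac1m\Tr_{\sH}[PX_U]$. Both $M_{U_\zeta}$ and $M^P_{U_\zeta}$ are
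polynomials in $\zeta$. The second vanishes at $\zeta=0$, since the last call is
followed by $P$. So $M_{U_0}$ is the mean of $M_{U_\zeta}-M^P_{U_\zeta}$ over
$|\zeta|=1$. For such $\zeta$ the pair $(U_\zeta,P)$ has the law of $(U,P)$, and
hence
\begin{equation}\label{punct}
\E\|M_{U_0}\|\le\E\|M^P_U-M_U\| .
\end{equation}

We use the concentration inequality of Huang and Tropp \cite{ht} on
${\rm SU}(d)$, whose Ricci curvature is $d/2$. For a smooth function $h$ with
values in the $r\times r$ Hermitian matrices, $r\ge2$, it gives
$\E\|h-\E h\|\le c\sqrt{v\log(r)/d}$. Here $v=\sup\|\sum_a(\partial_ah)^2\|$,
with derivatives along a Hilbert--Schmidt orthonormal frame.

Fix $U$, write $P=WP_0W^\dagger$, and let $h(W)$ be the Hermitian dilation of
$M^P_U$. The mean of $M^P_U$ is $M_U$. Let $X_{ij}:\sM\to\sE$ be the blocks of
$X_U$ in a basis adapted to $P$. Their ranges span at most $d^22^S$ dimensions,
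so we may take $r\le(d^2+1)2^S$. The two diagonal blocks of
$\sum_a(\partial_ah)^2$ are $m^{-2}\sum X_{ij}^\dagger X_{ij}$ and
$m^{-2}\sum X_{ij}X_{ij}^\dagger$, summed over pairs with exactly one index in
the range of $P$. Both are at most $d/m^2$, because $\|X_U\|=1$. The right-hand
side of Eq.~(\ref{punct}) is thus at most $c\sqrt{S+\log_2d}\,/m$.

Next fix $U$ and a unit vector $\varphi$ with $\|M_U\varphi\|=\|M_U\|$. Run the
test on $\varphi$ with $U$ and with $U_0$. Let $\psi_t$ be the vector of the
first run after call $t$, and let $e_t$ be the difference between the two runs.
With $P'=|1\>\<1|\otimes P$, we have $e_t=P'\psi_t+(I-P')e'$, where
$\|e'\|=\|e_{t-1}\|$. The two terms are orthogonal, and $\psi_t$ does not depend
on $P$. Averaging over $P$ gives $\E\|e_n\|^2\le nm/d$. Therefore
\begin{equation}
F\le\E\|M_U\|\le\sqrt{nm/d}+c\sqrt{S+\log_2d}\,/m .
\end{equation}
If $F^2d\ge4n$, the choice $m=\lfloor F^2d/4n\rfloor$ proves the claim. Otherwise
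$F^6d^2<16n^2$ and the claim is trivial. \qed

\section{Conclusions}\label{sec:concl}

We determined, up to constant factors, how many examples, stored bits, and later
calls are needed to invert a Haar-random unitary with fixed fidelity and
controlled forward access. Examples and calls add, while memory and calls
multiply. A time-reversal mirror with a classical memory attains the trade-off,
and no reusable quantum memory improves it. When $T+1$ divides $d$ we also found
the exact leading cost of a classical memory at high accuracy.

The gap between Theorems~\ref{th:machine} and \ref{th:single} leaves open whether
a consumable quantum memory can beat the product law. It would also be
interesting to find the high-accuracy coefficient for $d\le T<d^2-1$, and the
analogous trade-offs for transposition and complex conjugation.

\end{document}
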